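# NOISE-ADAPTIVE OPTIMAL REGRET FOR GAUSSIAN PROCESS BANDITS UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Gaussian process bandits whose objective lies in a reproducing kernel Hilbert space (RKHS) and whose noise is i.i.d. with a finite $(1+\epsilon)$-moment. The best general regret bound for this problem is $\widetilde{\mathcal O}(T^{\frac1{1+\epsilon}}\gamma_T^{\frac{1+3\epsilon}{2(1+\epsilon)}})$, where $T$ is the horizon and $\gamma_T$ is the maximum information gain. We replace it with a bound that adapts to the individual noise law. Our algorithm, shift-testing phased elimination (ShiftPE), receives no information about the noise. For every law in a class containing the Pareto, Student, Fréchet and log-normal laws and their finite mixtures, it matches, up to logarithmic factors, the minimax regret of a learner that knows the law. This holds for the squared-exponential (SE) kernel, for Matérn kernels, and in the worst case over kernels with $\gamma_T=\mathcal O(T^\alpha)$. If the squared Hellinger distance between the law and its translate by $t$ has order $t^q$, the three regret exponents are the positive parts of $1-\frac1q$, $1-\frac{\nu}{q\nu+d}$ and $1-\frac{1-\alpha}{q+2\alpha}$. Every such law has $q\le2$. Under Pareto noise, the SE regret is polylogarithmic in $T$. When only a conditional moment bound is assumed, we show that the optimal general-kernel exponent is the third expression with $q=\frac{1+\epsilon}{\epsilon}$. This also improves the earlier bound polynomially for every $\alpha\in(0,1)$.

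## 1 INTRODUCTION

In Bayesian optimization, a learner maximizes an unknown function using a limited number of noisy evaluations. The Gaussian process (GP) bandit model of Srinivas et al. (2010) describes the function through a kernel and scores the learner by its cumulative regret.

Chowdhury & Gopalan (2019) extended this model to noise with only a finite $(1+\epsilon)$-moment and obtained regret $\widetilde{\mathcal O}(\gamma_TT^{\frac1{1+\epsilon}})$. The main theorem of Anonymous (2027, Theorem 6) assumes i.i.d. noise with such a moment and shows that the HT-ChainPE algorithm satisfies

$$R_T\le\widetilde{\mathcal O}\Big(\bar v^{\frac1{1+\epsilon}}(1\vee\gamma_T)^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}\Big),\tag{1}$$

where $\bar v$ bounds the $(1+\epsilon)$-moment of the rewards.

The power of $T$ in (1) is the price of estimating a heavy-tailed mean. Regret, however, depends only on differences of function values. With i.i.d. noise, such a difference is the shift between two copies of one distribution, and the difficulty of estimating a shift varies greatly among laws with identical tails. This suggests the following question:

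*Can one algorithm, knowing nothing about the noise, attain the best regret possible for the noise law it actually faces?*

**Table 1: Exponents of $T$ in cumulative regret.** Negative entries are read as zero, and $\alpha_\nu=\frac d{2\nu+d}$. The index $q$ is defined in Section 3. Our exponents have matching lower bounds.

| Method and noise | $\gamma_T=\mathcal O(T^\alpha)$ | SE | Matérn-$\nu$ |
|---|---|---|---|
| Chowdhury & Gopalan (2019) | $\frac1{1+\epsilon}+\alpha$ | $\frac1{1+\epsilon}$ | $\frac1{1+\epsilon}+\alpha_\nu$ |
| Tajdini et al. (2025) | – | – | $\frac{1+\epsilon\alpha_\nu}{1+\epsilon}$ |
| Anonymous (2027) | $\frac{2+\alpha(1+3\epsilon)}{2(1+\epsilon)}$ | $\frac1{1+\epsilon}$ | $\frac{2+\alpha_\nu(1+3\epsilon)}{2(1+\epsilon)}$ |
| **Ours**, regular law of index $q$ | $1-\frac{1-\alpha}{q+2\alpha}$ | $1-\frac1q$ | $1-\frac\nu{q\nu+d}$ |
| **Ours**, Pareto law ($q=1$) | $\frac{3\alpha}{1+2\alpha}$ | $0$ | $\frac d{\nu+d}$ |
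| **Ours**, worst i.i.d. law ($q=2$) | $\frac{1+3\alpha}{2+2\alpha}$ | $\frac12$ | $\frac{\nu+d}{2\nu+d}$ |
| **Ours**, conditional moment only | $1-\frac{\epsilon(1-\alpha)}{1+\epsilon+2\alpha\epsilon}$ | – | – |

Our contributions are the following.

- ShiftPE has a high-probability regret bound for every continuous kernel and every i.i.d. noise law (Theorem 9). Under the hypotheses of (1), it improves on (1) by a factor of at least $(T/(1\vee\gamma_T))^{\frac{1-\epsilon}{2(1+\epsilon)}}$, up to logarithms. For many laws the improvement is much larger.
- We prove lower bounds for every individual noise law, including laws with infinite Fisher information (Theorem 12). They show that ShiftPE is nearly optimal for each regular law separately (Corollary 13).
- For noise that may depend on the query and the history, a variant recovers (1) and has sublinear regret for every continuous kernel. It attains the optimal worst-case exponent for each polynomial growth rate of $\gamma_T$ (Theorems 11 and 12).

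## 2 RELATED WORK

Under sub-Gaussian noise, elimination with maximum-variance designs was analyzed by Li & Scarlett (2022). Whitehouse et al. (2023) obtained the exponent $\frac{1+3\alpha}{2+2\alpha}$ under polynomial eigendecay by tuning the regularization. Ma & Scarlett (2026) proved an $\Omega(\sqrt{T\gamma_T/\log T})$ lower bound for every non-constant continuous kernel under Gaussian noise.

Heavy-tailed bandits originate with Bubeck et al. (2013). The exponent of $\gamma_T$ in (1) first appeared for linear bandits in Tajdini et al. (2025). The lower bounds of Chowdhury & Gopalan (2019) and Anonymous (2027, Theorem 8) use noise laws that vary with the query, so they do not conflict with our i.i.d. results. It is known that square-root rates survive heavy tails under extra structure. Examples include regression with independent errors (Brown et al., 2008; Suggala et al., 2019) and linear bandits with symmetric noise (Zhong et al., 2021). Our subject is the optimal rate for each law, which can be far below $\sqrt T$.

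Several of our tools come from earlier work.

- Fast location rates for singular densities are classical (Ibragimov & Has'minskii, 1981).
- Compton & Valiant (2025) compare square roots of interval counts to locate a symmetric density adaptively. We use a two-sample version of that statistic and invert it in the manner of Hodges & Lehmann (1963).
- The proof of Lemma 7(iii) uses a reverse data-processing argument of the kind in Pensia et al. (2023).
- Our design size is a version of the critical information gain of Du et al. (2021).
- Lemma 14 reveals selected Gaussian directions and pays for them with relative entropy. Girish et al. (2023) use a similar device in communication complexity.

## 3 PROBLEM FORMULATION

Let $\mathcal X\subset\mathbb R^d$ be compact and let $T\ge2$. In round $t$, the learner selects $x_t$ using the history $\mathcal F_{t-1}$ and receives $y_t=f(x_t)+\eta_t$. Its regret is $R_T=\sum_{t\le T}(f(x^\star)-f(x_t))$, where $x^\star$ maximizes $f$.

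**Kernel model and complexity.** Let $k$ be a continuous positive semidefinite kernel with RKHS $\mathcal H_k$ and features $\phi(x)=k(x,\cdot)$. The SE and Matérn-$\nu$ kernels are always taken on $[0,1]^d$ with a fixed length scale.

**Assumption 1 (RKHS regularity).** *We have $\|f\|_{\mathcal H_k}\le B$ and $\sup_xk(x,x)\le1$.*

**Definition 2 (Information gain and design size).** *Let $\gamma_n=\sup_{x_1,\dots,x_n}\frac12\log\det(I+[k(x_i,x_j)]_{i,j})$. For integers $\ell\ge0$, set*
$$r_\ell=2^{-\ell-3},\qquad D_\ell=\min\{m\ge1:\ m\ge3\gamma_{4m/r_\ell^2}\}.$$

Put $\bar\gamma=\lfloor3\gamma_T\rfloor+1$. For $\alpha\in(0,1)$, put $\beta=\frac{2\alpha}{1-\alpha}$. Substitution in Definition 2 gives

$$D_\ell\le\begin{cases}\bar\gamma&\text{if }r_\ell^2\ge4\bar\gamma/T,\\ \mathcal O(2^{\beta\ell})&\text{if }\gamma_n=\mathcal O(n^\alpha),\\ \mathcal O((1+\ell)^{d+1})&\text{if }\gamma_n=\mathcal O(\log^{d+1}n).\end{cases}\tag{2}$$

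The SE kernel falls in the third case (Srinivas et al., 2010). The Matérn kernel has $\gamma_n=\mathcal O(n^{d/(2\nu+d)})$ (Janz et al., 2026, Corollary 7), so it falls in the second with $\beta=d/\nu$.

**Noise model.** The hypothesis behind (1) is the conjunction of the next two assumptions. Each of our two upper-bound theorems needs only one of them.

**Assumption 3 (I.i.d. noise).** *There is a law $P$ on $\mathbb R$ such that each $\eta_t$ has law $P$ and is independent of $(\mathcal F_{t-1},x_t)$.*

**Assumption 4 (Conditional moment).** *For some $\epsilon\in(0,1]$ and $v>0$, we have $\mathbb E[\eta_t\mid\mathcal F_{t-1},x_t]=0$ and $\mathbb E[|\eta_t|^{1+\epsilon}\mid\mathcal F_{t-1},x_t]\le v$.*

Write $q_\epsilon=\frac{1+\epsilon}\epsilon$ and $\bar v=2^\epsilon(B^{1+\epsilon}+v)$. Under Assumptions 1 and 4, $\bar v$ bounds the conditional $(1+\epsilon)$-moment of $y_t$.

For a law $Q$, let $Q_s$ be its translate by $s$. We use two translation-invariant metrics,
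$$\rho(Q,Q')=\sup_I\big|\sqrt{Q(I)}-\sqrt{Q'(I)}\big|,\qquad H(Q,Q')=\Big(\int(\sqrt{dQ}-\sqrt{dQ'})^2\Big)^{1/2}.$$
The supremum runs over all intervals, including points and half-lines.

**Definition 5 (Shift complexity).** *For $t>0$, let*
$$n_P(t)=\sup_{|s|\ge t}\rho(P,P_s)^{-2},\qquad \underline n_P(t)=\inf_{|s|\le t}H(P,P_s)^{-2}.$$
*The law $P$ has index $q$ if $\underline n_P(t)\asymp t^{-q}$ as $t\to0$.*

Both functions are nonincreasing. Roughly, $n_P(t)$ samples suffice to estimate a shift to accuracy $t$, and $\underline n_P(t)$ are necessary.

**Definition 6 (Regular law).** *For an integer $K\ge1$, a law is $K$-regular if it has a density $p$ with two properties:*

*(a) After at most $K$ points are removed from $\mathbb R$, the density is monotone on each remaining interval.*

*(b) For all $s\in\mathbb R$ and $c\in(0,1)$, the set $\{y:p(y-s)<c\,p(y)\}$ is a union of at most $K$ intervals.*

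Every density given on finitely many intervals by formulas in arithmetic operations, $\exp$ and $\log$ is $K$-regular for some $K$. Indeed, the real exponential field is o-minimal (Wilkie, 1996), so (a) and (b) follow from the monotonicity and uniform finiteness theorems (van den Dries, 1998, Chapter 3). This covers all laws named in the abstract.

**Lemma 7 (Properties of shift complexity).** *For every law $P$ and every $t>0$, the following hold.*

*(i) We have $\frac12\le\underline n_P(t)\le n_P(t)$, and $\underline n_P(t/c)\le\lceil c\rceil^2\underline n_P(t)$ for all $c>0$.*

*(ii) If $P([-\sigma,\sigma])\ge\frac12$, then $n_P(t)\le16(1+2\sigma/t)^2$. In particular, every index is at most $2$.*

*(iii) If $P$ is $K$-regular, then $\min\{T,n_P(t)\}\le18K^3\log(eT)\,\underline n_P(t)$.*

The proof is in Appendix A.

## 4 ALGORITHM

Fix $\delta\in(0,1)$, and set $L=\log(9T^3/\delta)>4$ and $J=\lceil\log_2T\rceil$. Let $N$ be the least number of balls of radius $1/(8T^2)$ that cover $\phi(\mathcal X)$. For Hölder continuous kernels, including SE and Matérn, $\log N=\mathcal O(\log T)$.

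### 4.1 SHIFT-TESTING PHASED ELIMINATION

**Greedy design.** Given a compact active set $\mathcal X_\ell$, choose an anchor $z_0\in\mathcal X_\ell$ and put $\psi(x)=\phi(x)-\phi(z_0)$. For points $z_1,\dots,z_m$, define

$$s_m^2(x)=\min_{c\in\mathbb R^m}\Big\|\psi(x)-\sum_{i=1}^mc_i\psi(z_i)\Big\|^2+r_\ell^2\|c\|_2^2.\tag{3}$$

Start from $m=0$. While $\max_{\mathcal X_\ell}s_m>r_\ell$, append a maximizer to the design. Let $c(x)$ be the minimizer in (3) for the final design.

**Shift probe.** A probe of size $n$ at $z$ queries $z$ and $z_0$ exactly $n$ times each. Let $\widehat P$ and $\widehat P'$ be the respective empirical laws of the rewards, and form
$$S=\big\{s\in\mathbb R:\ \rho(\widehat P,\widehat P'_s)\le4\sqrt{L/n}\big\}.$$
If $S$ is nonempty and bounded, the probe returns the midpoint $\widehat\tau$ and half-length $\widehat w$ of $[\inf S,\sup S]$. Otherwise it returns $\widehat w=\infty$. Membership in $S$ can change only at the $n^2$ pairwise differences of rewards, so the probe takes polynomial time.

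**Lemma 8 (Probe guarantee).** *Suppose Assumption 3 holds, and condition on the history before a probe. Let $\zeta=\widehat\tau-(f(z)-f(z_0))$ if $\widehat w<\infty$, and let $\zeta=0$ otherwise. Then $\zeta$ and $-\zeta$ have the same law. Moreover, with probability at least $1-64n^2e^{-L}$, we have $|\zeta|\le\widehat w$, and $\widehat w\le t$ for every $t$ with $n>64L\,n_P(t)$.*

The probe thus reports its own accuracy, and its error is symmetric even when the noise is skewed.

**Algorithm 1 (ShiftPE).** The inputs are $\mathcal X,k,B,T,\delta$. The algorithm halts as soon as it has made $T$ queries. Set $\mathcal X_0=\mathcal X$, and for $\ell=0,\dots,J-1$ do the following.

1. Build the greedy design $z_0,z_1,\dots,z_m$ on $\mathcal X_\ell$.
2. If $m\ge1$, run passes with $n=1,2,4,\dots$. A pass makes one fresh probe of size $n$ at each of $z_1,\dots,z_m$. Stop after the first pass in which
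$$\max_i\widehat w_i\le\frac{Br_\ell}{2\sqrt{\min\{m,L+\log N\}}}.\tag{4}$$
3. Using the last pass, set $\widehat g(x)=\sum_{i=1}^mc_i(x)\widehat\tau_i$ and
$$\mathcal X_{\ell+1}=\{x\in\mathcal X_\ell:\ \widehat g(x)\ge\max\nolimits_{\mathcal X_\ell}\widehat g-4Br_\ell\}.$$

Any remaining rounds are spent at a point of $\mathcal X_J$. Since $\widehat g$ is continuous, all active sets are nonempty and compact.

### 4.2 A VARIANT FOR CONDITIONAL MOMENTS

Under Assumption 4 alone, the reward laws at two points need not be translates. The *clipped variant* takes $\epsilon$ and $v$ as inputs and makes two changes. First, a probe clips its rewards at $\pm(\bar vn/L)^{\frac1{1+\epsilon}}$ and returns the difference of the two clipped means, with
$$\widehat w=8\bar v^{\frac1{1+\epsilon}}(L/n)^{1/q_\epsilon}.$$
Second, the right side of (4) is replaced by $Br_\ell/\sqrt m$.

## 5 THEORETICAL RESULTS

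### 5.1 CUMULATIVE REGRET UPPER BOUNDS

**Theorem 9 (Regret of ShiftPE).** *Suppose Assumptions 1 and 3 hold, with an arbitrary law $P$. Let $G_\ell=\min\{D_\ell,L+\log N\}$. With probability at least $1-\delta$, ShiftPE satisfies*

$$R_T\le2B+16B\sum_{\ell=0}^{J-1}r_\ell\min\Big\{T,\ 512\,L\,D_\ell\;n_P\Big(\frac{Br_\ell}{2\sqrt{G_\ell}}\Big)\Big\}.\tag{5}$$

The crude estimate in Lemma 7(ii) already improves (1).

**Corollary 10 (Comparison under identical assumptions).** *Under Assumptions 1, 3 and 4, the right side of (5) is at most*
$$C\,\bar v^{\frac1{1+\epsilon}}\sqrt{L\,T\,\bar\gamma\,\min\{\bar\gamma,L+\log N\}},$$
*where $C$ is a universal constant.*

This is at most $\widetilde{\mathcal O}(\bar v^{\frac1{1+\epsilon}}\bar\gamma\sqrt T)$, which is (1) multiplied by $(\bar\gamma/T)^{\frac{1-\epsilon}{2(1+\epsilon)}}$. The next theorem improves (1) without Assumption 3.

**Theorem 11 (Regret under a conditional moment bound).** *Under Assumptions 1 and 4, with probability at least $1-\delta$, the clipped variant satisfies*

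$$R_T\le2B+16B\sum_{\ell=0}^{J-1}r_\ell\min\Big\{T,\ 8LD_\ell\Big(\frac{8\bar v^{\frac1{1+\epsilon}}\sqrt{D_\ell}}{Br_\ell}\Big)^{q_\epsilon}\Big\}.\tag{6}$$

*The right side is at most $C\bar v^{\frac1{1+\epsilon}}\bar\gamma^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}L^{\frac\epsilon{1+\epsilon}}$ for a universal $C$. For fixed $B,v,\epsilon,\delta$, it is $o(T)$ for every continuous kernel. If $\gamma_n=\mathcal O(n^\alpha)$, it is $\widetilde{\mathcal O}(T^{1-\frac{1-\alpha}{q_\epsilon+2\alpha}})$.*

The last exponent equals
$$\frac1{1+\epsilon}+\alpha\cdot\frac{1+3\epsilon}{2(1+\epsilon)}\cdot\frac{2\epsilon}{1+\epsilon+2\alpha\epsilon}.$$
The contribution of the information gain to the exponent in (1) is therefore multiplied by $\frac{2\epsilon}{1+\epsilon+2\alpha\epsilon}<1$. Appendix B proves the results of this subsection.

### 5.2 CUMULATIVE REGRET LOWER BOUNDS

Let $R_T^\star(k,P)=\inf\sup_{\|f\|\le B}\mathbb E R_T$ under Assumption 3. The infimum runs over all randomized algorithms, **including those that know $P$**. Define
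$$\mathcal R_T(a,b)=\max_{\ell\ge0}\ B2^{-\ell}\min\big\{T,\ 2^{a\ell}\,\underline n_P(B2^{-(1+b)\ell})\big\}.$$

**Theorem 12 (Lower bounds).** *For every $\alpha\in(0,1)$, there is a continuous kernel $k_\alpha$ on $[0,1]$ with $k_\alpha(x,x)\le1$ and $\gamma_n=\mathcal O(n^\alpha)$ for which the following hold.*

*(i) For every law $P$ and all $B$ and $T$, we have $R_T^\star(k,P)\ge c\,\mathcal R_T(a,b)$, where $c>0$ depends only on the kernel and*
$$(a,b)=\begin{cases}(0,0)&\text{for the SE kernel},\\(d/\nu,0)&\text{for the Matérn-}\nu\text{ kernel},\\(\beta,\beta/2)&\text{for }k_\alpha.\end{cases}$$

*(ii) Fix $B,v,\epsilon$. For every algorithm and every $T$, some $f$ with $\|f\|_{\mathcal H_{k_\alpha}}\le B$ and some noise process satisfying Assumption 4 give $\mathbb ER_T\ge c'\,T^{1-\frac{1-\alpha}{q_\epsilon+2\alpha}}$. Here $c'>0$ depends only on $\alpha,B,v,\epsilon$.*

**Corollary 13 (Optimality for each noise law).** *Let $k$ be the SE kernel, a Matérn kernel, or $k_\alpha$. There is a constant $C$, depending only on $k$, such that ShiftPE with $\delta=1/T$ satisfies, for every $K$-regular law $P$,*
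$$\sup_{\|f\|\le B}\mathbb ER_T\le CK^3\log^C(eT)\;R_T^\star(k,P).$$
*For every kernel with $\gamma_n=\mathcal O(n^\alpha)$, the same bound holds with $R_T^\star(k_\alpha,P)$ on the right.*

Appendix C contains both proofs. If $P$ has index $q>0$ and $B$ is fixed, then
$$\mathcal R_T(a,b)\asymp T^{(1-1/\kappa)_+},\qquad\kappa=a+q(1+b).$$
This gives the i.i.d. rows of Table 1.

**Examples of noise laws.** A law with finite Fisher information $\mathcal I$ has $H^2(P,P_t)\le\mathcal It^2/4$, and hence index $2$. This includes the Student and Fréchet laws.

For $q\in(0,2)$ and $\lambda>1+\epsilon$, consider the density $p(y)\propto y^{q-1}(1+y)^{-q-\lambda}$ on $y>0$. For small $t>0$,
$$ct^q\le P((0,t))\le H^2(P,P_t)\le2P((0,2t))+t^2\int_t^\infty\big((\sqrt p)'\big)^2\le Ct^q.$$
After centering, this law is regular, satisfies Assumption 4 and has index $q$. Every index in $(0,2]$ therefore occurs for every $\epsilon$. The case $q=1$ is the Pareto law.

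**Matérn kernel.** Under Pareto noise, the minimax regret is $\widetilde\Theta(T^{\frac d{\nu+d}})$. Its exponent tends to $0$ as $\nu\to\infty$, whereas the exponent in (1) always exceeds $\frac1{1+\epsilon}$.

**SE kernel.** For Pareto noise, an interval at the left end of the support gives $n_P(t)=\mathcal O(1+1/t)$. Theorem 9 then yields $\mathbb ER_T=\mathcal O((\log T)^{d+7/2})$, in place of $\widetilde{\mathcal O}(T^{\frac1{1+\epsilon}})$.

## 6 CONCLUSION

For the kernels in Corollary 13 and regular i.i.d. noise, the minimax regret is determined, up to logarithms, by the Hellinger distances between the noise law and its translates. ShiftPE attains this regret without knowing the law. Under a conditional moment bound alone, we determined the optimal worst-case exponent for each polynomial growth rate of the information gain.

We have not optimized the logarithmic factors, and we do not claim optimality for non-regular laws or for every individual kernel. The noise in Theorem 12(ii) depends on the history, so that bound does not cover laws that depend only on the current query.

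## A PROPERTIES OF THE NOISE LAW

*Proof of Lemma 7.* Write $H(s)=H(P,P_s)$ and $\rho(s)=\rho(P,P_s)$. Both functions are even.

**Part (i).** We have $H^2\le2$. The reverse triangle inequality in $L_2(I)$ gives $\rho\le H$. The triangle inequality and translation invariance give $H(js)\le jH(s)$ for integers $j\ge1$. These three facts prove the claims.

**Part (ii).** Let $s\ge t$, and let $F$ be the distribution function of $P$. At most $1+2\sigma/s$ intervals of the form $(y,y+s]$ cover $[-\sigma,\sigma]$. For the one with the largest mass,
$$\rho(s)\ge\sqrt{F(y+s)}-\sqrt{F(y)}\ge\frac{F(y+s)-F(y)}2\ge\frac1{4(1+2\sigma/t)}.$$

**Part (iii): comparison of the metrics.** Fix $s>0$ and put $p_s=p(\cdot-s)$. For $c\in(0,1)$, the set $E_c=\{p_s<(1-c)^2p\}$ is a union of at most $K$ intervals. Each such interval $I$ satisfies $\rho(s)\ge c\sqrt{P(I)}$. With $\mu=\min\{1,K\rho(s)^2\}$, it follows that $P(E_c)\le\min\{1,\mu/c^2\}$. Hence
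$$\int_{p>p_s}(\sqrt p-\sqrt{p_s})^2=\int_0^12c\,P(E_c)\,dc\le\mu\log(e/\mu).$$
The region $\{p<p_s\}$ is handled by replacing $s$ with $-s$. Since $\rho(s)^2\le\mu\le K\rho(s)^2$,

$$H(s)^2\le2K\rho(s)^2\log\big(e/\rho(s)^2\big).\tag{7}$$

**Part (iii): approximate monotonicity.** Let $0<s'\le s$, and put $h=\sqrt p$ and $u(y)=|h(y+s)-h(y)|$. For almost every $y$, one of the intervals $[y+js,y+(j+1)s]$, $0\le j\le K$, avoids all the removed points. Monotonicity on that interval gives $|h(y+js+s')-h(y+js)|\le u(y+js)$. Telescoping from $y$ and from $y+s'$ yields
$$|h(y+s')-h(y)|\le\sum_{i=0}^Ku(y+is)+\sum_{i=0}^{K-1}u(y+s'+is).$$
Taking $L_2$ norms gives $H(s')\le(2K+1)H(s)$.

Apply this with $s'\le t\le s$ and use (7). Since $n/\log(en)$ increases on $[1,\infty)$, we obtain
$$\frac{n_P(t)}{\log(e\,n_P(t))}\le2K(2K+1)^2\,\underline n_P(t)\le18K^3\,\underline n_P(t).$$
By the same monotonicity, we may replace $n_P(t)$ by $\min\{T,n_P(t)\}$ on the left. This proves (iii). ∎

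## B PROOF OF THE UPPER BOUNDS

### B.1 GREEDY DESIGN

Each $D_\ell$ is finite. Indeed, for every $\varepsilon>0$, the compact set $\phi(\mathcal X)$ lies within $\varepsilon$ of a subspace of some finite dimension $M$. Fischer's determinant inequality gives $2\gamma_n\le M\log(1+n)+n\varepsilon^2$, so $\gamma_n=o(n)$.

Write $r=r_\ell$ and $A_m=I+r^{-2}\sum_{i=1}^m\psi(z_i)\otimes\psi(z_i)$. Solving the ridge problem (3) gives $s_m^2(x)=\langle\psi(x),A_m^{-1}\psi(x)\rangle$. After any number $m\ge1$ of greedy steps,
$$\det A_m=\prod_{i=1}^m\big(1+s_{i-1}^2(z_i)/r^2\big)>2^m.$$
On the other hand, $\psi(z)\otimes\psi(z)\preceq2\phi(z)\otimes\phi(z)+2\phi(z_0)\otimes\phi(z_0)$, and $2/r^2$ is an integer. Thus $A_m-I$ is dominated by a sum of $4m/r^2$ operators of the form $\phi(x)\otimes\phi(x)$. It follows that $m\log2<2\gamma_{4m/r^2}$, so $m<3\gamma_{4m/r^2}$. The design therefore stops with $m<D_\ell$.

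At termination, all $x,x'\in\mathcal X_\ell$ satisfy

$$\Big\|\psi(x)-\sum_ic_i(x)\psi(z_i)\Big\|\le r,\qquad\|c(x)\|_2\le1,\qquad\|c(x)-c(x')\|_2\le\frac{\|\phi(x)-\phi(x')\|}{2r}.\tag{8}$$

The first two bounds follow from $s_m(x)\le r$. For the third, $c(x)$ is a linear image of $\psi(x)$ under a map whose singular values have the form $\lambda/(\lambda^2+r^2)\le1/(2r)$.

### B.2 SHIFT ESTIMATION

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Let $\widehat Q$ be the empirical law of $n$ independent draws from $P$, and consider a class of sets with shatter function $\mathbb S$. Then each of
$$\sup_I\frac{P(I)-\widehat Q(I)}{\sqrt{P(I)}}\qquad\text{and}\qquad\sup_I\frac{\widehat Q(I)-P(I)}{\sqrt{\widehat Q(I)}}$$
exceeds $2\sqrt{L/n}$ with probability at most $4\mathbb S(2n)e^{-L}$. For intervals, $\mathbb S(2n)\le4n^2$. Since $\sqrt u-\sqrt{u'}\le(u-u')/\sqrt u$ for $u>u'\ge0$,

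$$\Pr\big(\rho(\widehat Q,P)>2\sqrt{L/n}\big)\le32n^2e^{-L}.\tag{9}$$

*Proof of Lemma 8.* Let $\tau=f(z)-f(z_0)$, and let $\widehat Q,\widehat Q'$ be the empirical laws of the noise in the two blocks. By translation invariance,
$$S-\tau=\{s:\rho(\widehat Q,\widehat Q'_s)\le4\sqrt{L/n}\}.$$
Exchanging the two noise blocks preserves their joint law and reflects this set about zero. Hence $\zeta$ is symmetric.

By (9), both $\widehat Q$ and $\widehat Q'$ are within $2\sqrt{L/n}$ of $P$ with the stated probability. On that event $\tau\in S$, which gives $|\zeta|\le\widehat w$. Also, every $s\in S-\tau$ satisfies $\rho(P,P_s)\le8\sqrt{L/n}$. If $n>64Ln_P(t)$, this forces $|s|<t$, so $\widehat w\le t$. ∎

### B.3 ELIMINATION AND REGRET

*Proof of Theorem 9.* **Proof outline.** Symmetry of the probe errors gives uniform accuracy on the active set. Elimination then halves the largest gap in each phase, and Lemma 8 bounds the phase lengths.

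**Confidence event.** At most $T/2$ probes are completed, each with $n\le T/2$. The event of Lemma 8 therefore holds for all of them, except with probability $8T^3e^{-L}$.

Put $\Lambda=L+\log N$. Condition on the history before a pass that fits within the horizon. Choose at most $N$ points of $\mathcal X_\ell$ whose features form a $1/(4T^2)$-net of $\phi(\mathcal X_\ell)$. The errors $\zeta=(\zeta_1,\dots,\zeta_m)$ of the pass are independent and symmetric. Conditioning on their absolute values, Hoeffding's inequality and (8) give
$$|\langle c(x'),\zeta\rangle|\le\sqrt{2\Lambda}\,\|\zeta\|_\infty$$
at all net points $x'$, except with probability $2Ne^{-\Lambda}=2e^{-L}$. There are at most $T/2$ completed passes. The total failure probability is thus at most $9T^3e^{-L}=\delta$. We work on the complementary event.

**Uniform accuracy.** For $\ell<J$ we have $r_\ell>1/(8T)$. By (8), replacing $x$ by its nearest net point changes $c(x)$ by at most $1/T$ in norm. Since $m\le T$, it changes $\langle c(x),\zeta\rangle$ by at most $\|\zeta\|_\infty$. Combining this with Cauchy–Schwarz and $\Lambda>4$,
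$$\sup_{x\in\mathcal X_\ell}|\langle c(x),\zeta\rangle|\le\min\{\sqrt m,\,1+\sqrt{2\Lambda}\}\,\|\zeta\|_\infty\le2\sqrt{\min\{m,\Lambda\}}\,\max_i\widehat w_i.$$
In the last pass of a completed phase, (4) bounds the right side by $Br_\ell$. The first inequality in (8) contributes a further $Br_\ell$. Therefore

$$\sup_{x\in\mathcal X_\ell}\big|\widehat g(x)-(f(x)-f(z_0))\big|\le2Br_\ell.\tag{10}$$

When $m=0$, this follows from (8) alone.

**Elimination.** By (10) and induction, $x^\star$ is never eliminated. Every retained point has gap at most $4Br_\ell+4Br_\ell=16Br_{\ell+1}$. Initially all gaps are at most $2B=16Br_0$. Thus each query in phase $\ell$ costs at most $16Br_\ell$, and the rounds after the last phase cost at most $16Br_JT\le2B$ in total.

**Phase lengths.** Let $n^*=n_P(Br_\ell/(2\sqrt{G_\ell}))\ge1$. Since $m<D_\ell$, Lemma 8 shows that every completed pass with $n>64Ln^*$ satisfies (4). No pass with $n>128Ln^*$ is therefore started. A pass uses $2mn$ queries, so the phase uses at most $\min\{T,512LD_\ell n^*\}$. Summing over phases proves (5). ∎

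We use the following consequence of geometric summation twice:

$$\sum_{\ell\ge0}r_\ell\min\{1,(r_*/r_\ell)^2\}\le4r_*\qquad(r_*>0).\tag{11}$$

*Proof of Corollary 10.* Put $\sigma=v^{\frac1{1+\epsilon}}$, $G=\min\{\bar\gamma,L+\log N\}$ and $r_*=(1+\sigma/B)\sqrt{L\bar\gamma G/T}$. Markov's inequality gives $P([-2\sigma,2\sigma])\ge\frac12$.

If $r_\ell\ge r_*$, then $D_\ell\le\bar\gamma$ by (2), and Lemma 7(ii) bounds the minimum in (5) by $CT(r_*/r_\ell)^2$. Otherwise that minimum is at most $T$. By (11) and $Tr_*\ge1$, the right side of (5) is at most $C'BTr_*$. Finally, $B+\sigma\le\bar v^{\frac1{1+\epsilon}}$. ∎

*Proof of Theorem 11.* **Clipped means.** Let $M=(\bar vn/L)^{\frac1{1+\epsilon}}$ and $w=\bar vM^{-\epsilon}=ML/n$. Clipping at $\pm M$ changes each conditional mean by at most $w$. The conditionally centered clipped rewards are bounded by $2M$ and have conditional variance at most $\bar vM^{1-\epsilon}$. By the martingale Bernstein inequality (Freedman, 1975), their average has absolute value at most
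$$\sqrt{2\bar vM^{1-\epsilon}L/n}+\frac{4ML}{3n}=\Big(\sqrt2+\frac43\Big)w,$$
except with probability $2e^{-L}$. A union bound over at most $T$ blocks shows that, with probability at least $1-\delta$, every probe error is at most $8w=\widehat w$.

**Regret.** Cauchy–Schwarz and the modified stopping rule give (10), so the elimination argument is unchanged. A phase stops once $n\ge L(8\bar v^{\frac1{1+\epsilon}}\sqrt m/(Br_\ell))^{q_\epsilon}$. This threshold exceeds one, so the phase uses at most $8m$ times that many queries. This proves (6).

**Consequences.** Set $r_*=8B^{-1}\bar v^{\frac1{1+\epsilon}}\sqrt{\bar\gamma}\,(L\bar\gamma/T)^{1/q_\epsilon}$. Since $q_\epsilon\ge2$, we have $r_*^2\ge4\bar\gamma/T$. For $r_\ell\ge r_*$, the minimum in (6) is then at most $8T(r_*/r_\ell)^2$. By (11), the right side of (6) is at most $CBTr_*$, which is the first claim.

For any fixed $\ell_0$, the terms with $\ell<\ell_0$ total $\mathcal O(\log T)$, and the others total at most $32BTr_{\ell_0}$. Letting $\ell_0\to\infty$ proves sublinearity.

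If $\gamma_n=\mathcal O(n^\alpha)$, the minimum in (6) is at most $\min\{T,CL2^{\kappa\ell}\}$, where
$$\kappa=\beta+q_\epsilon(1+\beta/2)=\frac{q_\epsilon+2\alpha}{1-\alpha}>2.$$
Splitting the sum at $2^{\kappa\ell}=T/L$ gives $\mathcal O(T^{1-1/\kappa}L^{1/\kappa})$. ∎

## C PROOF OF THE LOWER BOUNDS

### C.1 SE AND MATÉRN KERNELS

Translates of $P$ may have infinite relative entropy, so we work with Hellinger distance. Suppose two objectives differ by at most $\Delta$ everywhere. Suppose also that an adaptive experiment makes at most $n$ observations at points where they differ. Each such observation has conditional Hellinger affinity at least $1-1/(2\underline n_P(\Delta))$, and every other step has affinity one. By backward induction, the transcript affinity is at least $(1-1/(2\underline n_P(\Delta)))^n$. The two transcript laws therefore satisfy

$$\mathrm{TV}^2\le H^2\le n/\underline n_P(\Delta).\tag{12}$$

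**SE kernel.** Fix $g$ of unit norm with $c_k=\max g-\min g>0$. For $\Delta\le B$, consider the objectives $\pm\Delta g$. Their gaps sum to $c_k\Delta$ at every point. By (12) and Lemma 7(i), the two laws of $x_t$ are within total variation $\frac12$ whenever $t-1\le\underline n_P(\Delta)/16$. Hence

$$R_T^\star(k,P)\ge\frac{c_k\Delta}4\min\{T,\underline n_P(\Delta)/16\}.\tag{13}$$

Taking $\Delta=B2^{-\ell}$ proves the SE case. The argument applies to every non-constant kernel.

**Matérn kernel.** We use the standard bump family (Cai & Scarlett, 2021; Anonymous, 2027, proof of Lemma 19). There are $c_0,c_1>0$ such that, for $\Delta\le c_0B$, the RKHS ball of radius $B$ contains $M\ge\max\{32,c_1(B/\Delta)^{d/\nu}\}$ nonnegative functions with disjoint supports and maximum $\Delta$.

Let $t=\min\{T,\lfloor M\underline n_P(\Delta)/16\rfloor\}\ge1$. Under $f=0$, the support of some bump $g$ receives at most $t/M$ of the first $t$ queries in expectation. Let $E$ be the event that it receives at most $4t/M$ of them. Then $\Pr_0(E)\ge\frac34$.

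The event $E$ is determined by the experiment that stops just before observing a query that would exceed this allowance. Applying (12) to that experiment gives $\Pr_g(E)\ge\frac34-\frac12$. On $E$, the regret under $g$ is at least $\Delta t/2$. Thus $R_T^\star(k,P)\ge\Delta t/8$.

This handles all $\ell$ with $2^{-\ell}\le c_0$. The finitely many remaining values follow from (13).

### C.2 GROWTH OF THE POSTERIOR MEAN

The next lemma bounds how fast any adaptive learner can align with a Gaussian vector. It requires no Fisher information.

Let $\theta\sim\mathcal N(0,I_D)$ and $s>0$, and let $(W_\mu)_{\mu\in\mathbb R}$ be a Markov kernel. A learner adaptively chooses vectors $u_t$ with $\|u_t\|\le1$. An auxiliary observer sees everything the learner sees. The observer also maintains a subspace $V$, initially $\{0\}$, and knows the projection $\Pi_V\theta$.

In each round, write $u_t=\Pi_Vu_t+\lambda\omega$, where $\lambda\in[0,1]$ and $\omega\perp V$ is a unit vector if $\lambda>0$. Put $Z=\langle\theta,\omega\rangle$. The learner receives

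$$y_t=s\langle\theta,\Pi_Vu_t\rangle+\xi,\qquad\xi\sim W_{s\lambda Z}.\tag{14}$$

Let $h_\mu$ be the minimum of $4$ and the density of the absolutely continuous part of $W_\mu$ with respect to $W_0$. Then $W_\mu$ is the sum of $h_\mu W_0$ and a nonnegative remainder. Denote the mass of the remainder by $\pi(\mu)$.

**Lemma 14 (Posterior growth).** *Suppose that, for all $\lambda\in[0,1]$ and $z\in\mathbb R$,*
$$\int(h_{s\lambda z}-1)^2dW_0\le\pi(s\lambda z)+A_1(1+|z|)^2,\qquad\mathbb E_{Z\sim\mathcal N(0,1)}\big[\pi(s\lambda Z)e^{Z^2/4}\big]\le A_2.$$
*Put $A=12A_1+A_2$. There is a rule for updating $V$ under which every learner satisfies $\mathbb E\langle\theta,u_{t+1}\rangle\le2\sqrt{At}$ for all $t\ge0$.*

*Proof.* **Proof outline.** We track a potential that dominates the squared norm of the posterior mean. A direction is revealed if its posterior is far from Gaussian or if the observation comes from the remainder. This keeps the expected increase of the potential below $A$ in every round.

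**Potential.** Condition on the learner's internal randomness. Let $Q$ be the observer's posterior for $\Pi_{V^\perp}\theta$, and define
$$\Psi=\mathrm{KL}\big(Q\,\|\,\mathcal N(0,I_{V^\perp})\big)+\tfrac14\|\Pi_V\theta\|^2.$$
Initially $\Psi=0$. Condition on the observer's information before a round, and assume inductively that $\Psi$ is finite. If $\lambda=0$, nothing changes.

Otherwise, let $\chi$ be the posterior density of $Z$ relative to $\mathcal N(0,1)$, and put $\mathsf k=\mathbb E\log\chi(Z)$. By the chain rule, the relative entropy in $\Psi$ equals $\mathsf k$ plus the expected relative entropy of the remaining coordinates given $Z$. Everything disclosed in this round depends on the unknown part of $\theta$ only through $Z$. The conditional law of the remaining coordinates given $Z$ is therefore unchanged, and so is the expectation of that second term.

A standard Gaussian satisfies $\mathbb Ee^{3Z^2/8}=2$. The Donsker–Varadhan inequality thus gives, under the posterior,

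$$\tfrac38\,\mathbb EZ^2\le\mathsf k+\log2.\tag{15}$$

**Case $\mathsf k\ge\log4$.** After the observation, reveal $Z$ and add $\omega$ to $V$. The expected change in $\Psi$ is $\frac14\mathbb EZ^2-\mathsf k$, which is nonpositive by (15).

**Case $\mathsf k<\log4$.** Now (15) gives $\mathbb EZ^2\le8\log2$, so $\mathbb E(1+|Z|)^2\le12$. Tell the observer whether $\xi$ came from the remainder. If it did, also reveal $Z$ and add $\omega$ to $V$.

Abbreviate $h=h_{s\lambda Z}$ and $\pi=\pi(s\lambda Z)$, and let $\bar h(\xi)$ be the posterior mean of $h(\xi)$ over $Z$. If $Z$ is not revealed, its new density is $\chi h(\xi)/\bar h(\xi)$. The expected change in $\Psi$ is therefore
$$\mathbb E\big[\pi\cdot(Z^2/4-\log\chi(Z))\big]+\mathbb E\int h\log(h/\bar h)\,dW_0.$$
For each $\xi$, the inequalities $\bar h\log\bar h\ge\bar h-1$ and $\log h\le h-1$ give
$$\mathbb E[h\log(h/\bar h)]\le\mathbb E[h\log h-h+1]\le\mathbb E(h-1)^2.$$
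The second term of the change is thus at most $\mathbb E\pi+12A_1$. Using $1+\log x\le x$, the whole change is at most
$$12A_1+\mathbb E\Big[\pi\cdot\Big(1+\log\frac{e^{Z^2/4}}{\chi(Z)}\Big)\Big]\le12A_1+\mathbb E\Big[\frac{\pi\,e^{Z^2/4}}{\chi(Z)}\Big]\le12A_1+A_2.$$

**Conclusion.** After $t$ rounds, $\mathbb E\Psi\le At$. Applying Donsker–Varadhan to linear functions shows that the squared norm of the mean of $Q$ is at most twice the relative entropy in $\Psi$. The observer's posterior mean $m_t$ of $\theta$ therefore satisfies $\|m_t\|^2\le4\Psi$. Since the observer knows $u_{t+1}$,
$$\mathbb E\langle\theta,u_{t+1}\rangle\le\mathbb E\|m_t\|\le2\sqrt{At}.\qquad∎$$

**I.i.d. noise.** Take $W_\mu=P_\mu$. Then (14) reads $y_t=s\langle\theta,u_t\rangle+\eta_t$ with i.i.d. noise of law $P$, whatever $V$ is. Since $h_\mu\le4$,
$$\int(h_\mu-1)^2dP\le9\int(\sqrt{h_\mu}-1)^2dP\le9H^2(P,P_\mu).$$
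On the set where $dP_\mu>4\,dP$, we have $(\sqrt{dP_\mu}-\sqrt{dP})^2\ge dP_\mu/4$. Hence $\pi(\mu)\le4H^2(P,P_\mu)$. Moreover,
$$H^2(P,P_{s\lambda z})\le\frac{(1+|z|)^2}{\underline n_P(s)},\qquad\mathbb E_{\mathcal N(0,1)}\big[(1+|Z|)^2e^{Z^2/4}\big]\le\sqrt2(1+\sqrt2)^2<\frac{33}4.$$
Lemma 14 therefore applies with

$$A=141/\underline n_P(s).\tag{16}$$

**Conditional-moment noise.** Let $\sigma=(v/2)^{\frac1{1+\epsilon}}$ and $W_0=\delta_0$. For $\mu\ne0$, set
$$W_\mu=(1-\pi)\delta_0+\pi\delta_{\mu/\pi},\qquad\pi=\min\{1,(|\mu|/\sigma)^{q_\epsilon}\}.$$
The noise is $\xi-\mu$ with $\mu=s\lambda Z$, and it has mean zero. It vanishes if $\mu=0$ or $\pi=1$. Otherwise its $(1+\epsilon)$-moment is at most
$$|\mu|^{1+\epsilon}+|\mu|^{1+\epsilon}\pi^{-\epsilon}\le2\sigma^{1+\epsilon}=v.$$
By the tower property, Assumption 4 holds for every fixed $\theta$. Here $h_\mu=1-\pi$ and $\pi^2\le\pi$, so we may take $A_1=0$. Lemma 14 applies with

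$$A=C_\epsilon(s/\sigma)^{q_\epsilon},\tag{17}$$

where $C_\epsilon=\mathbb E_{\mathcal N(0,1)}[|Z|^{q_\epsilon}e^{Z^2/4}]<\infty$.

### C.3 THE KERNEL $k_\alpha$

**Construction.** Let $E_0,E_1,\dots$ be orthogonal subspaces of $\ell_2$ with $\dim E_j=M_j=\lceil2^{\beta j}\rceil$. Let $\mathcal S$ be the union over $j$ of the centered closed balls of radius $2^{-j}$ in $E_j$. This set is compact, so it is a continuous image of the Cantor set. Extend that map linearly across the gaps of the Cantor set. The result is a continuous map $\varphi$ on $[0,1]$ whose range contains $\mathcal S$ and lies in its convex hull.

Define $k_\alpha(x,x')=\langle\varphi(x),\varphi(x')\rangle$. Then $k_\alpha(x,x)\le1$. The projection of the range of $\varphi$ onto $E_j$ is exactly the ball of radius $2^{-j}$. Fischer's inequality and the arithmetic–geometric mean inequality give
$$2\gamma_n\le\sum_jM_j\log(1+n4^{-j}/M_j).$$
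Let $j_0=\lceil\log_2n/(2+\beta)\rceil$. The terms with $j\le j_0$ are $\mathcal O(2^{\beta j}(1+j_0-j))$, and the others are at most $n4^{-j}$. Thus $\gamma_n=\mathcal O(n^{\beta/(2+\beta)})=\mathcal O(n^\alpha)$.

**Hard instances.** Fix $\ell$, and put $D=M_\ell$ and $s=B2^{-\ell}/(8\sqrt D)$. Draw a standard Gaussian $\theta$ in $E_\ell$, and set
$$f_\theta(x)=s\langle\theta,u(x)\rangle,\qquad u(x)=2^\ell\,\Pi_{E_\ell}\varphi(x).$$
The vectors $u(x)$ fill the unit ball, so $\max f_\theta=s\|\theta\|$. On the event $F=\{\|\theta\|\le8\sqrt D\}$, the RKHS norm of $f_\theta$ is at most $B$.

We have $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt D>\frac34\sqrt D$ and $\mathbb E[\|\theta\|\mathbf 1_{F^c}]\le\sqrt D/8$. If $t-1\le D/(64A)$, Lemma 14 gives $\mathbb E\langle\theta,u(x_t)\rangle\le\sqrt D/4$. For such $t$,
$$\mathbb E\big[(\|\theta\|-\langle\theta,u(x_t)\rangle)\mathbf 1_F\big]\ge\mathbb E\|\theta\|-\mathbb E\langle\theta,u(x_t)\rangle-2\mathbb E[\|\theta\|\mathbf 1_{F^c}]\ge\frac{\sqrt D}4.$$
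Summing over these rounds shows that some admissible $f_\theta$ has

$$\mathbb ER_T\ge\frac{B2^{-\ell}}{32}\min\Big\{T,\frac D{64A}\Big\}.\tag{18}$$

### C.4 DERIVATION OF THE CUMULATIVE REGRET BOUNDS

*Proof of Theorem 12.* Appendix C.1 proves (i) for the SE and Matérn kernels. For $k_\alpha$, substitute (16) into (18). Since $D\ge2^{\beta\ell}$ and $s\le B2^{-(1+\beta/2)\ell}$, maximizing over $\ell$ gives $c\,\mathcal R_T(\beta,\beta/2)$.

For (ii), substitute (17) instead. The right side of (18) is then at least $c\,2^{-\ell}\min\{T,2^{\kappa\ell}\}$ with $\kappa=\frac{q_\epsilon+2\alpha}{1-\alpha}$. Choosing $\ell=\lceil\kappa^{-1}\log_2T\rceil$ proves the claim. ∎

*Proof of Corollary 13.* With $\delta=1/T$, the failure event adds at most $2B$ to the expected regret. Since $\mathcal R_T(a,b)\ge B/2$, all additive terms of order $B$ can be absorbed. By Lemma 7(iii), the $\ell$-th minimum in (5) is at most
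$$CK^3\log^2(eT)\min\Big\{T,\ D_\ell\,\underline n_P\Big(\frac{B2^{-\ell}}{16\sqrt{G_\ell}}\Big)\Big\}.$$

For the SE and Matérn kernels, $G_\ell=\mathcal O(\log T)$. Lemma 7(i) lets us replace the argument of $\underline n_P$ by $B2^{-\ell}$ at the cost of a factor $\mathcal O(\log T)$.

For a kernel with $\gamma_n=\mathcal O(n^\alpha)$, we have $G_\ell\le D_\ell=\mathcal O(2^{\beta\ell})$. The same lemma lets us replace the argument by $B2^{-(1+\beta/2)\ell}$ at the cost of a constant factor.

In each case, insert the bound (2) on $D_\ell$ and sum the $J=\mathcal O(\log T)$ terms. This gives
$$\mathbb ER_T\le CK^3\log^C(eT)\,\mathcal R_T(a,b),$$
with $(a,b)$ as in Theorem 12(i). That lower bound completes the proof. ∎
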